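\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{An Optimal and Asymptotically Exact Individually Conditional Mutual Information Bound on Generalization Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best possible form of the individually conditional individual mutual information (ICIMI) bound of Zhou, Tian and Liu. The new bound uses the same two quantities as theirs, is finite for every integrable loss, and is the smallest valid bound of its kind at every sample size $n$. In Gaussian mean estimation, where the ICIMI bound has order $1/\sqrt n$, it equals the generalization error $2\sigma^2/n$. Its loss-difference form is asymptotically exact, including the leading constant, for smooth strongly convex empirical risk minimization with a smooth data density and gradients of finite variance. For losses in $[0,1]$ we find the exact trade-off between the ICIMI and the generalization error. Our main tool is a decoupling identity. It also shows that, with more ghost samples, the new bound is in the limit no larger than the individual mutual information bound and its later refinement by a reference distribution.
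\end{abstract}

\section{Introduction}
Information-theoretic bounds relate the generalization error of a learning algorithm to what its output reveals about the training data \cite{russo,xu}. Bu et al.\ \cite{bu} measured this dependence one sample at a time. Steinke and Zakynthinou \cite{steinke} measured it by how well the output tells training samples from ghost samples. The two ideas were combined in \cite{haghifam}, and Zhou, Tian and Liu \cite{zhou} then reduced the conditioning to a single pair of samples. Their result is the ICIMI bound; the version for bounded losses was found independently in \cite{rodriguez}.

Later work has mostly changed the information measure. The hypothesis has been replaced by its losses or loss differences \cite{hellstrom,wang23,wang24}, and the conditioning pair by one sample \cite{dong} or by a block \cite{lu}. For Gaussian mean estimation, the correct rate was obtained in \cite{wu}, and the exact value in \cite{zhou23} by means of a reference distribution. There are also exact formulas for the Gibbs algorithm \cite{aminian}, and for bounded losses when the information is computed from a binarized loss \cite{dong}. Outside such special structures, bounds that match the true error including its constant have been lacking.

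In this work we keep the information measure of \cite{zhou} and find the best bound that it supports. We call it the sharp ICIMI bound. It never exceeds the ICIMI bound, needs no exponential moments, and cannot be lowered at any sample size (Theorem~\ref{thm:main}). It is exact for Gaussian mean estimation. Its loss-difference form is asymptotically exact for a general class of empirical risk minimizers, on which the ICIMI bound is too large by a factor of order at least $\sqrt n$ (Theorem~\ref{thm:erm}). It is also asymptotically exact for the median of uniform samples, where the bounds of \cite{bu} and \cite{zhou23} are infinite. In the other direction, an $m$-point version exceeds the true error by at most $m/(m-1)$ times as much as those two bounds do (Theorem~\ref{thm:cmp}).

For losses in $[0,1]$, we determine exactly how large the error can be when the ICIMI equals $\eta$ (Theorem~\ref{thm:bounded}). The known bound $\sqrt{2\eta}$ is replaced by a function that is asymptotic to $\sqrt\eta$ as $\eta\to0$ and never exceeds $\sqrt{\eta/\ln2}$. The single-sample square-root bound of \cite{dong} is regarded as tighter than the ICIMI bound \cite{lu}. With the optimal function this order is reversed, on every learning problem.

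\section{Preliminary}
A learner $P_{W|Z_{[n]}}$ maps i.i.d.\ samples $Z_1,\ldots,Z_n$ with law $\xi$ on $\Zc$ to a hypothesis $W\in\Wc$. Both spaces are standard Borel. For a loss $\ell:\Wc\times\Zc\to\Rb$, put
\[
L_\xi(w)=\int\ell(w,z)\,\xi(dz),\qquad F(w,z)=L_\xi(w)-\ell(w,z).
\]
We assume throughout that each $\ell(w,\cdot)$ is $\xi$-integrable, and that $\ell(W,Z_i)$ and $\ell(W,Z')$ are integrable, where $Z'\sim\xi$ is independent of $W$. The expected generalization error is
\[
\gen=\frac1n\sum_{i=1}^n\gen_i,\qquad \gen_i=\Eb F(W,Z_i).
\]

Information is in nats. We write $I_U(X;Y)$ for the random variable that equals $I(X;Y|U=u)$ when $U=u$. A Rademacher variable $R$ satisfies $I(X;R)=\Eb\,\phi(\Eb[R|X])$, where
\begin{equation}\label{eq:phi}
\phi(r)=\frac{1+r}2\ln(1+r)+\frac{1-r}2\ln(1-r)=\sum_{k=2,4,\ldots}\frac{r^k}{k(k-1)},\qquad |r|\le1.
\end{equation}
The convex conjugate of $\phi$ is $\ln\cosh$. That is, $rx\le\phi(r)+\ln\cosh x$, with equality when $r=\tanh x$.

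\section{Review of Related Results}
We recall the bounds that enter the comparison in Section~\ref{sec:cmp}.

\subsection{Mutual information based bounds}
The individual mutual information (IMI) bound treats each $\gen_i$ separately.
\begin{theorem}[IMI Bound \cite{bu}]
Let $\psi(\lambda)=\ln\Eb\, e^{-\lambda(\ell(W,Z')-\Eb\ell(W,Z'))}$. Then
\[
\gen\le B_{\rm IMI}:=\frac1n\sum_{i=1}^n\inf_{\lambda>0}\frac{I(W;Z_i)+\psi(\lambda)}\lambda .
\]
\end{theorem}
The next bound is exact for the scalar Gaussian mean when the reference distributions are chosen suitably. We omit the centering terms of the cumulant generating functions, which average to zero.
\begin{theorem}[Reference Bound \cite{zhou23}]
Let $Q_1,\ldots,Q_n$ be distributions on $\Wc$, and let $\Lambda_i(\lambda,z)=\ln\int e^{\lambda F(w,z)}Q_i(dw)$. Then
\begin{equation}\label{eq:ref}
\gen\le B_{\rm ref}:=\frac1n\sum_{i=1}^n\Eb\left[\inf_{\lambda>0}\frac{D(P_{W|Z_i}\|Q_i)+\Lambda_i(\lambda,Z_i)}\lambda\right].
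\end{equation}
\end{theorem}

\subsection{Conditional mutual information based bounds}
In the construction of \cite{steinke}, the pairs $Z_i^\pm=(Z_i^+,Z_i^-)$ consist of independent draws from $\xi$. Independent Rademacher variables $R_i$ select the training samples $Z_i=Z_i^{R_i}$. Let
\[
\Delta_i=\ell(W,Z_i^-)-\ell(W,Z_i^+),
\]
and let $\nu_i$ be the conditional law of $\Delta_i$ given $Z_i^\pm$. Then $\gen_i=\Eb[R_i\Delta_i]$. In this notation the main theorem of \cite{zhou} and its corollary read as follows.
\begin{theorem}[ICIMI Bound \cite{zhou}]
For every learner,
\begin{equation}\label{eq:icimi}
\gen\le B_{\rm ICIMI}:=\frac1n\sum_{i=1}^n\Eb\left[\inf_{\lambda>0}\frac{I_{Z_i^\pm}(W;R_i)+\ln\int\cosh(\lambda x)\,\nu_i(dx)}\lambda\right].
\end{equation}
If $\ell\in[0,1]$, then $\gen\le\frac1n\sum_i\sqrt{2I(W;R_i|Z_i^\pm)}$.
\end{theorem}
Conditioning on one member of the pair gives a smaller information term, and leads to the single ICIMI (SICIMI) bound.
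\begin{theorem}[SICIMI Bound \cite{dong}; see also \cite{lu}]\label{thm:sicimi}
If $\ell\in[0,1]$, then $\gen\le\frac1n\sum_i\sqrt{2I(W;R_i|Z_i^+)}$.
\end{theorem}

\section{New Result}
\subsection{A motivating example}
\begin{example}[Estimating the Gaussian mean]\label{ex}
Let $\xi=N(\mu,\sigma^2)$, $W=\frac1n\sum_iZ_i$ and $\ell(w,z)=(w-z)^2$.
\end{example}
Here $\gen=2\sigma^2/n$, while the bound derived in \cite{zhou} is asymptotic to $2\sigma^2/\sqrt{\pi n}$. Given $Z_i^\pm=z^\pm$, we have
\[
\Delta_i=c+R_i\frac{(z^+-z^-)^2}n+N,
\]
where $c$ is a constant of order one and $N$ is an independent centered Gaussian of variance $O(1/n)$. The constant contributes nothing to $\Eb[R_i\Delta_i]$, yet (\ref{eq:icimi}) pays for it. Indeed, Jensen's inequality and $\phi(\sqrt\eta)\le\eta$ give, for every $\eta\le\ln2$,
\begin{equation}\label{eq:loose}
\inf_{\lambda>0}\frac{\eta+\ln\int\cosh(\lambda x)\,\nu(dx)}\lambda\ \ge\ \sqrt\eta\,\left|\int x\,\nu(dx)\right| .
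\end{equation}
The cause is that the change of measure behind (\ref{eq:icimi}) does not use the fact that decoupling preserves both marginals. The marginal of $R_i$ allows us to subtract $c$. The marginal of $W$ allows us to move the logarithm inside the integral. We shall see that after these two changes nothing more can be gained.

\subsection{A sharp conditional decoupling lemma}
For a law $\nu$ on $\Rb$ with finite mean and for $\eta\ge0$, define
\begin{equation}\label{eq:T}
T(\nu,\eta)=\inf_{\lambda>0,\ c\in\Rb}\frac{\eta+\int\ln\cosh(\lambda(x-c))\,\nu(dx)}\lambda .
\end{equation}
Since $\ln\cosh(x+y)\le x^2/2+|y|$, whenever $c+X_1+X_2$ has law $\nu$ for a constant $c$, we have
\begin{equation}\label{eq:split}
T(\nu,\eta)\le\sqrt{2\eta\,\Eb X_1^2}+\Eb|X_2| .
\end{equation}

We state the lemma for a selector with $m$ values. Let $J$ be uniform on $\{1,\ldots,m\}$ and independent of $U$, and let $X$ be arbitrary. Let $f_1,\ldots,f_m$ be integrable functions of $(X,U)$, with average $\bar f$. For $\lambda>0$ and $c\in\Rb^m$ with $\sum_jc_j=0$, put
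\[
K_U(\lambda,c)=\Eb\bigg[\ln\frac1m\sum_{j=1}^me^{\lambda(f_j-\bar f-c_j)}\,\bigg|\,U\bigg],\qquad
q_j=\frac{e^{\lambda(f_j-c_j)}}{\sum_ke^{\lambda(f_k-c_k)}} .
\]
\begin{lemma}[The sharp conditional decoupling (SCD) lemma]\label{lem:scd}
(a) Almost surely, for all such $\lambda$ and $c$,
\begin{equation}\label{eq:id}
\frac{I_U(X;J)+K_U(\lambda,c)}\lambda=\Eb[f_J-\bar f\,|\,U]+\frac1\lambda\Eb\big[D(P_{J|X,U}\|q)\,\big|\,U\big].
\end{equation}
(b) With $r$ ranging over measurable functions from $\Rb$ to $[-1,1]$,
\begin{equation}\label{eq:dual}
T(\nu,\eta)=\sup\left\{\int xr(x)\,\nu(dx):\ \int r\,d\nu=0,\ \int\phi(r)\,d\nu\le\eta\right\}.
\end{equation}
\end{lemma}
The proof is in Section~\ref{sec:scd}. The lemma is an instance of the duality for information-constrained optimal transport; see \cite{bai} for that problem, and \cite{masiha} for a related rate-distortion formulation of unconditional generalization bounds. The quadratic estimate in (\ref{eq:split}) is known, and second-moment bounds for loss differences appear in \cite{wang24,yueksel}. The latter paper also subtracts a reference that depends on the supersample. Our contribution lies in the optimality, comparison and exactness results that follow.

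\subsection{The sharp ICIMI bound}
Define the sharp ICIMI bound and its loss-difference form by
\[
B=\frac1n\sum_{i=1}^n\Eb\,T\big(\nu_i,I_{Z_i^\pm}(W;R_i)\big),\qquad
B^\Delta=\frac1n\sum_{i=1}^n\Eb\,T\big(\nu_i,I_{Z_i^\pm}(\Delta_i;R_i)\big).
\]
The use of $\Delta_i$ in place of $W$ follows \cite{wang23}. Call a functional $T'(\nu,\eta)$ \emph{valid for sample size $n$} if it is unchanged when $\nu$ is reflected about $0$, vanishes when $\nu$ is the point mass at $0$ and $\eta=0$, and satisfies
\[
\gen\le\frac1n\sum_{i=1}^n\Eb\,T'\big(\nu_i,I_{Z_i^\pm}(W;R_i)\big)
\]
in every learning problem with $n$ samples. The functional in (\ref{eq:icimi}) is one example.

\begin{theorem}[Sharp ICIMI Bound]\label{thm:main}
(a) For every learner, $B$ is finite and
\[
|\gen|\le B^\Delta\le B\le B_{\rm ICIMI}.
\]
(b) Fix any $n\ge1$. If $T'$ is valid for sample size $n$, then $T'(\nu,\eta)\ge T(\nu,\eta)$ for every $\nu$ with finite mean and every $\eta\in[0,\ln2)$.
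\end{theorem}
\begin{proof}
(a) Apply (\ref{eq:id}) with $J=R_i$, $U=Z_i^\pm$, $X=\Delta_i$, $f_\pm=\pm\Delta_i$ and $c_\pm=\pm c$. Then $K_U=\int\ln\cosh(\lambda(x-c))\,\nu_i(dx)$. Dropping the divergence and repeating with $-\Delta_i$ gives
\begin{equation}\label{eq:pair}
\big|\Eb[R_i\Delta_i|Z_i^\pm]\big|\le T\big(\nu_i,I_{Z_i^\pm}(\Delta_i;R_i)\big).
\end{equation}
This proves the first inequality. The second is data processing. The third follows by taking $c=0$ and using Jensen's inequality. By (\ref{eq:split}), $B\le\frac1n\sum_i\Eb|\Delta_i|<\infty$.

(b) Let $r$ be feasible in (\ref{eq:dual}). Multiplying $r$ by a constant slightly below $1$ preserves feasibility, so it suffices to show $T'(\nu,\eta)\ge\int xr\,d\nu$ when $\sup|r|<1$.

Given a Rademacher variable $R$, draw $X$ from $(1+Rr)\nu$, and independently let $V$ be $R$ flipped with probability $s$. The information $I(X,V;R)$ is continuous in $s$. It is at most $\eta$ at $s=1/2$ and tends to $\ln2$ as $s\to0$. Choose $s\in(0,1/2]$ so that it equals $\eta$. The laws $P_\pm$ of $(X,V)$ given $R=\pm1$ satisfy $P_-\ge\epsilon P_+$ for some $\epsilon\in(0,1)$.

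Take $\Zc=\{0,1\}$ and $\xi(1)=p>0$, with $p$ so small that $b:=1-(1-p)^{n-1}\le\epsilon$. The learner draws $W$ from $P_+$ if some training sample equals $1$, and from $(P_--bP_+)/(1-b)$ otherwise. For every $i$ this gives
\[
P_{W|Z_i=1}=P_+,\qquad P_{W|Z_i=0}=P_- .
\]
Let $\ell((x,v),0)=\max(x,0)$ and $\ell((x,v),1)=\max(-x,0)$. When $Z_i^+=Z_i^-$, both $\Delta_i$ and the information vanish. Otherwise $\nu_i$ is $\nu$ or its reflection, the information is $\eta$, and $\Eb[R_i\Delta_i|Z_i^\pm]=\int xr\,d\nu$. Validity of $T'$ therefore gives
\[
2p(1-p)\int xr\,d\nu\le2p(1-p)\,T'(\nu,\eta).\qedhere
\]
\end{proof}

By (\ref{eq:id}), equality holds in (\ref{eq:pair}) whenever
\begin{equation}\label{eq:logistic}
\Eb[R_i|\Delta_i,Z_i^\pm]=\tanh(\lambda(\Delta_i-c))
\end{equation}
for some $\lambda>0$ and $c$, which may depend on $Z_i^\pm$. Posteriors of this logistic form also arise in membership inference \cite{sablayrolles}.

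\subsection{The exact trade-off for bounded losses}
When $\ell\in[0,1]$, the pairs $Z_i^\pm$ cannot in general all be extremal at once, because the training sample and its ghost are independent given $W$. This gives a further gain after averaging over the pairs. For $p,q\in[0,1]$, let $s=p+q-2pq$ and define
\[
\Gamma(p,q)=s\,\phi\Big(\frac{q-p}s\Big),
\]
with $\Gamma=0$ when $s=0$. For $x\in[0,1]$ let
\[
\Phi(x)=\Gamma\Big(\frac{1-x}2,\frac{1+x}2\Big)=\frac{(1+x)^2\ln(1+x)+(1-x)^2\ln(1-x)-(1+x^2)\ln(1+x^2)}2 .
\]
Denote the lower convex envelopes of these continuous functions by $\hat\Gamma$ and $\hat\Phi$. We have $\Phi(0)=\Phi'(0)=0$, $\Phi(1)=\ln2$, and
\begin{equation}\label{eq:Phi2}
\Phi''(x)=\frac2{1+x^2}-2\,\mathrm{artanh}(x^2),
\end{equation}
which decreases from $2$ to $-\infty$. Hence $\hat\Phi=\Phi$ on an interval $[0,x_0]$ with $x_0>0$, after which $\hat\Phi$ follows the tangent through $(1,\ln2)$. Numerically, $x_0\approx0.60$. Also $\Phi(x)/x^2=\int_0^1(1-t)\Phi''(tx)\,dt$ decreases from $1$ to $\ln2$. It follows that
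\begin{equation}\label{eq:Phiinv}
\hat\Phi^{-1}(\eta)\le\sqrt{\eta/\ln2}\quad\text{on }[0,\ln2],\qquad \hat\Phi^{-1}(\eta)\sim\sqrt\eta\quad\text{as }\eta\to0 .
\end{equation}

\begin{theorem}\label{thm:bounded}
Suppose $\ell\in[0,1]$, and let $I_i=I(W;R_i|Z_i^\pm)$. Then
\begin{equation}\label{eq:region}
\hat\Gamma\big(\Eb\ell(W,Z_i),\Eb L_\xi(W)\big)\le I_i,\qquad \hat\Phi(|\gen_i|)\le I_i .
\end{equation}
In particular,
\[
|\gen|\le\frac1n\sum_{i=1}^n\hat\Phi^{-1}(I_i)\le\frac1n\sum_{i=1}^n\sqrt{I_i/\ln2}.
\]
For every $n$, each point of the graph of $\hat\Gamma$ or of $\hat\Phi$ is approached, for all $i$ simultaneously, by learning problems with $n$ samples.
\end{theorem}
\begin{proof}
The variable $R_i$ is independent of $W$, and also of $Z_i^\pm$. Therefore $I_i=I(R_i;W,Z_i^\pm)=I(R_i;Z_i^\pm|W)$. Given $W=w$, the training sample, the ghost sample and $R_i$ are independent.

Replace each $z$ in the pair by an independent Bernoulli bit of mean $\ell(w,z)$; binarization of the loss is also used in \cite{dong}. The training bit has mean $p_w=\Eb[\ell(w,Z_i)|W=w]$, and the ghost bit has mean $q_w=L_\xi(w)$. The two bits differ with probability $s_w=p_w+q_w-2p_wq_w$. In that case the posterior mean of $R_i$ is $\pm(q_w-p_w)/s_w$, and otherwise it is $0$. Data processing gives
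\[
I_i\ge\Eb\,\Gamma(p_W,q_W).
\]
Next, $2s=1+(q-p)^2-(1-p-q)^2$, and $s\phi(x/s)$ is nonincreasing in $s$ because $\phi$ is convex with $\phi(0)=0$. Hence $\Gamma(p,q)\ge\Phi(|q-p|)$. Jensen's inequality now gives both parts of (\ref{eq:region}).

For the converse, fix $(p,q)$ and let $\xi$ be uniform on $\{1,\ldots,N\}$. The learner outputs $W\in\{0,1\}^N$ with conditionally independent coordinates, of mean $p$ at the training samples and of mean $q$ elsewhere. Let $\ell(w,z)=w_z$. Then $\Eb\ell(W,Z_i)=p$ and $|\Eb L_\xi(W)-q|\le n/N$.

Conditioning also on the other training samples cannot decrease $I_i$, since they are independent of $(R_i,Z_i^\pm)$. With probability at least $1-2n/N$, the points $Z_i^+$ and $Z_i^-$ differ from each other and from those samples. On this event only two coordinates of $W$ depend on $R_i$, and the information is $\Gamma(p,q)$. Thus $I_i\le\Gamma(p,q)+(2n/N)\ln2$.

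Each point of either envelope is a finite convex combination of points on the corresponding graph. Let the learner draw $(p,q)$ from this combination, independently of the data, and append it to $W$. The risks and the information are then averaged. Letting $N\to\infty$ completes the proof.
\end{proof}

\subsection{Comparison of the bounds}\label{sec:cmp}
We begin with the bounds in the supersample setting. By Jensen's inequality, $K_U(\lambda,0)$ is at most the conditional cumulant generating function of the decoupled version of $f_J$. The SCD lemma therefore gives a bound at least as good as each one obtained from the decoupling lemma of \cite{zhou} with a uniform selector. This includes the leave-$m$-out bounds of \cite[Theorem~6]{lu}. With $U$ constant, the lemma and (\ref{eq:split}) give $|\gen_i|\le\sqrt{2\Eb[\Delta_i^2]I(\Delta_i;R_i)}$. This is the second-moment bound recorded in \cite{yueksel}, and it implies \cite[Theorem~3.1]{wang24}.

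The IMI and ICIMI bounds were compared in \cite{zhou} only under the assumption that their inverse Fenchel conjugates coincide. Identity (\ref{eq:id}) allows a comparison without it, because we can apply data processing to the \emph{excess} of a bound over $\gen$.

Fix $i$ and $m\ge2$. Let $U=(Z^1,\ldots,Z^m)$ be i.i.d.\ from $\xi$, and let $Z^J$ be the $i$th training sample. For a positive simple function $\rho$ with $\int\rho\,d\xi=1$, put
\[
f_j=\frac m{m-1}F(W,Z^j)\prod_{k\ne j}\rho(Z^k).
\]
Then $\Eb[f_j|J=j]=\frac m{m-1}\gen_i$. Since $\int F(w,z)\,\xi(dz)=0$, we also have $\Eb[f_j|J\ne j]=0$. Thus $\Eb[f_J-\bar f]=\gen_i$, and the SCD lemma gives
\[
\gen\le B_m:=\frac1n\sum_{i=1}^n\inf_\rho\,\Eb\left[\inf_{\lambda,c}\frac{I_U(W;J)+K_U(\lambda,c)}\lambda\right].
\]
The choice $m=2$, $\rho=1$ gives $B$, so $B_2\le B$.

\begin{theorem}\label{thm:cmp}
For every learner and every $m\ge2$,
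\[
B-\gen\le2(B_{\rm IMI}-\gen),\qquad B_m-\gen\le\frac m{m-1}(B_{\rm IMI}-\gen).
\]
If, for each $i$, the fraction in (\ref{eq:ref}) has finite expectation at some constant $\lambda_0>0$, then also
\[
B_m-\gen\le\frac m{m-1}(B_{\rm ref}-\gen).
\]
\end{theorem}
Under this finiteness condition, $\inf_mB_m\le\min(B_{\rm IMI},B_{\rm ref})$ for every choice of reference distributions. Moreover, $B_2$ is already exact, or asymptotically exact, whenever one of those two bounds is.
\begin{proof}
Fix $i$ and write $P_z=P_{W|Z_i=z}$. Let $t$ be a positive simple function for which $\Lambda_z:=\Lambda_i(1/t(z),z)$ is finite almost everywhere. Put
\[
Q_z(dw)=e^{F(w,z)/t(z)-\Lambda_z}Q_i(dw),\qquad d(z)=D(P_z\|Q_z).
\]
At $\lambda=1/t(z)$, the fraction in (\ref{eq:ref}) equals $\int F(w,z)P_z(dw)+t(z)d(z)$. Its expectation is $\gen_i+\int td\,d\xi$.

The infimum in (\ref{eq:ref}) is the decreasing limit of the minima over $\lambda_0$ and the first $k$ positive rationals in some enumeration. By monotone convergence, $t$ can be chosen so that $\gen_i+\int td\,d\xi$ is arbitrarily close to the $i$th term of (\ref{eq:ref}).

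Let $\bar t=\int t\,d\xi$. In the definition of $B_m$ choose
\[
\rho=\frac t{\bar t},\qquad\frac1\lambda=\frac{m\bar t}{m-1}\prod_{k=1}^m\rho(Z^k),\qquad\lambda c_j=\Lambda_{Z^j}-\frac1m\sum_k\Lambda_{Z^k}.
\]
Then $\lambda f_j=F(W,Z^j)/t(Z^j)$. Hence $q$ is the posterior that $J$ would have if $W$ were drawn from $Q_{Z^J}$. The chain rule for relative entropy gives
\[
\Eb\big[D(P_{J|W,U}\|q)\,\big|\,U\big]\le\frac1m\sum_jd(Z^j).
\]
Multiply by $1/\lambda$ and take expectations. By (\ref{eq:id}) and independence, the $i$th term of $B_m$ is at most $\gen_i+\frac m{m-1}\int td\,d\xi$. This proves the claim about $B_{\rm ref}$.

For $B_{\rm IMI}$, fix $\lambda'>0$ with $\psi(\lambda')<\infty$. Let $Q$ be the probability measure proportional to $e^{-\lambda'\ell}\,P_W\otimes\xi$, and now let $Q_z$ be its conditional law given $z$. Then
\[
\int D(P_z\|Q_z)\,\xi(dz)\le D(P_{W,Z_i}\|Q)=I(W;Z_i)+\psi(\lambda')-\lambda'\gen_i .
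\]
Repeat the preceding step with $t=1/\lambda'$, $\rho=1$ and $\Lambda_z=\ln\int e^{-\lambda'\ell(w,z)}P_W(dw)$. The factor $e^{\lambda'L_\xi(W)}$ cancels in $q$, so $q$ is again the posterior under $Q_{Z^J}$. Optimizing over $\lambda'$ proves the two remaining claims.
\end{proof}

For bounded losses, the optimal function in Theorem~\ref{thm:bounded} always makes up for the larger information term.
\begin{proposition}\label{prop:sicimi}
For every learner and every $i$,
\[
\hat\Phi^{-1}\big(I(W;R_i|Z_i^\pm)\big)\le\sqrt{2I(W;R_i|Z_i^+)}.
\]
\end{proposition}
The proof is in the appendix. The ratio of the two sides can approach $1/\sqrt2$. To see this, let $\xi$ be nonatomic, and let the learner output its training vector with small probability $\epsilon$ and a constant otherwise. Both information terms then equal $\epsilon\ln2$. The proposition concerns the square-root bound of Theorem~\ref{thm:sicimi}. We do not claim to dominate the implicit Jensen--Shannon bounds of \cite{dong}, which also use the empirical risk.

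\subsection{Revisiting the example}
The new bound closes the gap in Example~\ref{ex} at every sample size, and its loss-difference form does so for every covariance matrix.
\begin{proposition}\label{prop:gauss}
Let $\xi=N(\mu,\Sigma_0)$ on $\Rb^d$ and $\ell(w,z)=(w-z)^\top M(w-z)$ with $M\succeq0$. Let $W=\sum_i\alpha_iZ_i+N$, where $\alpha_i\ge0$ and $N$ is independent Gaussian noise, possibly zero. Then
\[
B^\Delta=\gen=\frac2n\Big(\sum_i\alpha_i\Big)\tr(M\Sigma_0).
\]
In Example~\ref{ex}, $B=B^\Delta=2\sigma^2/n$.
\end{proposition}
\begin{proof}
Given $Z_i^\pm=z^\pm$ and $R_i$, the law of $\Delta_i$ is $N(c+R_ia,v)$. Here $a=\alpha_i(z^+-z^-)^\top M(z^+-z^-)\ge0$, and $c,v$ do not depend on $R_i$. If $a,v>0$, then (\ref{eq:logistic}) holds with $\lambda=a/v$. If $a=0$ or $v=0$, equality in (\ref{eq:pair}) follows from (\ref{eq:split}). Averaging $a$ gives the formula. In Example~\ref{ex}, $\Delta_i$ determines $W$ whenever $z^+\ne z^-$.
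\end{proof}

Asymptotically, neither Gaussian data nor a quadratic loss is needed. Let $W$ minimize $\sum_i\ell(w,Z_i)$ over $\Rb^d$, and assume the following.
\begin{itemize}
\item[(A1)] $\Zc$ is a connected open subset of a Euclidean space, and $\xi$ has a positive $C^1$ density $p$ on $\Zc$.
\item[(A2)] $\ell$ is $C^3$ on $\Rb^d\times\Zc$, $\nabla_w^3\ell$ is bounded, and the eigenvalues of $\nabla_w^2\ell$ lie in a fixed interval $[\alpha,\beta]\subset(0,\infty)$.
\item[(A3)] At the minimizer $w^*$ of $L_\xi$, the gradient $g(Z)=\nabla_w\ell(w^*,Z)$ has a finite nonsingular covariance $\Sigma$.
\end{itemize}
Put $H=\Eb\nabla_w^2\ell(w^*,Z)$, and let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $H^{-1}\Sigma$.

\begin{theorem}\label{thm:erm}
Under (A1)--(A3),
\[
\lim_{n\to\infty}nB^\Delta=\lim_{n\to\infty}n\,\gen=\tr(H^{-1}\Sigma),\qquad
\limsup_{n\to\infty}nB\le\frac{\kappa+1}{2\sqrt\kappa}\,\tr(H^{-1}\Sigma).
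\]
In particular, $B/\gen\to1$ when $\Sigma$ is a multiple of $H$, as is always the case for $d=1$. In contrast, $B_{\rm ICIMI}=\Omega(1/\sqrt n)$ unless $\ell(w^*,\cdot)$ is constant.
\end{theorem}
The limit of $n\,\gen$ is the classical constant of Takeuchi \cite{takeuchi}. The point of the theorem is that the information bound attains it.

For the proof, translate so that $w^*=0$, and note that $\Eb g(Z)=0$. By symmetry we may fix $i$ and drop it from the notation. Condition on $Z^\pm=z^\pm$, and call the other training samples $Y_1,\ldots,Y_{n-1}$. Put
\[
h(w)=\ell(w,z^-)-\ell(w,z^+),\qquad\delta=\nabla h(0),\qquad\gamma=|g(z^+)|+|g(z^-)|,\qquad\bar g=\frac1n\sum_jg(Y_j).
\]
For $\theta\in[0,1]$, let $W_\theta$ minimize
\[
\frac1n\Big(\sum_j\ell(w,Y_j)+\theta\,\ell(w,z^+)+(1-\theta)\,\ell(w,z^-)\Big),
\]
and let $H_\theta$ be the Hessian of this objective at $W_\theta$. Thus $W=W_1$ if $R=1$, and $W=W_0$ otherwise. Strong convexity and the implicit function theorem give
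\begin{equation}\label{eq:path}
|W_\theta|\le\frac{|\bar g|+\gamma/n}\alpha,\qquad\partial_\theta W_\theta=\frac1nH_\theta^{-1}\nabla h(W_\theta).
\end{equation}
For fixed $z^\pm$ and $\theta$, it follows that $W_\theta\to0$ and $H_\theta\to H$ in probability.

We use one standard fact. If $\bar\zeta$ is $1/n$ times a sum of $n$ or $n-1$ i.i.d.\ centered vectors of finite variance, then $n|\bar\zeta|^2$ is uniformly integrable. Consequently $\Pb(|\bar\zeta|>\epsilon)=o(1/n)$ for every $\epsilon>0$. The main step is the next lemma, which is proved in the appendix.

\begin{lemma}\label{lem:info}
There are $C$ and $n_0$ such that $I_{z^\pm}(W;R)\le C(1+\gamma)^2/n$ for all $z^\pm$ and all $n\ge n_0$. Moreover, for each $z^\pm$ with $\delta\ne0$,
\[
\limsup_n\,nI_{z^\pm}(W;R)\le\frac{\delta^\top\Sigma^{-1}\delta}8,\qquad
\limsup_n\,nI_{z^\pm}(\Delta;R)\le\frac{(\delta^\top H^{-1}\delta)^2}{8\,\delta^\top H^{-1}\Sigma H^{-1}\delta}.
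\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:erm}]
By (\ref{eq:path}) and Fatou's lemma,
\begin{equation}\label{eq:lower}
\liminf_n\,n\Eb[R\Delta|z^\pm]=\liminf_n\frac12\int_0^1\Eb\big[\nabla h(W_\theta)^\top H_\theta^{-1}\nabla h(W_\theta)\big]d\theta\ge\frac{\delta^\top H^{-1}\delta}2 .
\end{equation}
The integrand is nonnegative, and $\delta\delta^\top$ has mean $2\Sigma$ over the pair. A second use of Fatou's lemma gives $\liminf n\,\gen\ge\tr(H^{-1}\Sigma)$.

Write $\Delta=h(0)+\delta^\top W+E$, where $|E|\le\beta|W|^2$. We apply (\ref{eq:split}) with
\[
X_1=\delta^\top W+E\,\one\{|W|^2\le n^{-3/4}\},\qquad X_2=E\,\one\{|W|^2>n^{-3/4}\}.
\]
By (\ref{eq:path}), $n|W|^2$ is uniformly integrable, both unconditionally and given $z^\pm$. Hence $\Eb|X_2|=o(1/n)$ in both senses.

Let $v=\Eb[X_1^2|z^\pm]$. Expanding the stationarity condition gives $\sqrt nW=-H^{-1}\sqrt n\bar g+o_P(1)$. Together with uniform integrability and (\ref{eq:path}), this yields
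\begin{equation}\label{eq:v}
nv\to\delta^\top H^{-1}\Sigma H^{-1}\delta,\qquad\sqrt v\le C\Big(\frac\gamma{\sqrt n}+\frac{\gamma^2}n+n^{-3/4}\Big),
\end{equation}
with $C$ independent of $z^\pm$.

Let $\eta$ be either information term in Lemma~\ref{lem:info}. Since $\eta\le\min\{1,C(1+\gamma)^2/n\}$, we have $n\sqrt{2\eta v}\le C'(1+\gamma)^2$ for $n\ge n_0$. This is integrable over the pair, so the reverse Fatou lemma applies. Pairs with $\delta=0$ contribute nothing in the limit, because $nv\to0$ for them. Lemma~\ref{lem:info} and (\ref{eq:v}) give
\begin{align*}
\limsup_n nB^\Delta&\le\tfrac12\Eb\big[\delta^\top H^{-1}\delta\big]=\tr(H^{-1}\Sigma),\\
\limsup_n nB&\le\tfrac12\Eb\sqrt{(\delta^\top\Sigma^{-1}\delta)(\delta^\top H^{-1}\Sigma H^{-1}\delta)}\le\frac{\kappa+1}{2\sqrt\kappa}\tr(H^{-1}\Sigma).
\end{align*}
The last step is the Kantorovich inequality for the matrix $H^{-1/2}\Sigma H^{-1/2}$ and the vector $H^{-1/2}\delta$. Since $\gen\le B^\Delta$, the stated limits follow.

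Finally, suppose $\ell(0,\cdot)$ is not constant. Neither is $g$, so some pair has both $h(0)\ne0$ and $\delta\ne0$. Such pairs form an open set, which has positive probability. For each of them, (\ref{eq:split}), (\ref{eq:pair}), (\ref{eq:lower}) and (\ref{eq:v}) force $\liminf nI_{z^\pm}(W;R)>0$. Also $\Eb[\Delta|z^\pm]\to h(0)$. Now (\ref{eq:loose}) and Fatou's lemma give $\liminf\sqrt nB_{\rm ICIMI}>0$.
\end{proof}

Our last example is not smooth. It separates $B$ from all three earlier bounds for general losses, and is proved in the appendix.
\begin{proposition}\label{prop:median}
Let $\xi$ be uniform on $[0,1]$, let $\ell(w,z)=|w-z|$, and let $W$ be the median of $n=2k+1\ge3$ samples. Then
\[
\gen=\frac{n+1}{2n(n+2)},\qquad B=\frac1{2n}+O(n^{-5/4}),\qquad B_{\rm ICIMI}=\Omega(1/\sqrt n).
\]
Moreover, $B_{\rm IMI}=\infty$, and $B_{\rm ref}=\infty$ for every choice of reference distributions.
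\end{proposition}

\subsection{Proof of the SCD lemma}\label{sec:scd}
\begin{proof}[Proof of Lemma \ref{lem:scd}]
(a) Write $P_j=\Pb(J=j|X,U)$. By the definition of $q$,
\[
D(P\|q)=\sum_jP_j\ln(mP_j)-\lambda\sum_jP_j(f_j-\bar f-c_j)+\ln\frac1m\sum_je^{\lambda(f_j-\bar f-c_j)}.
\]
All three terms are integrable. Since $\Eb[P_j|U]=1/m$ and $\sum_jc_j=0$, their conditional expectations are $I_U(X;J)$, $-\lambda\Eb[f_J-\bar f|U]$ and $K_U(\lambda,c)$.

(b) Integrating $\lambda(x-c)r\le\phi(r)+\ln\cosh(\lambda(x-c))$ shows that the supremum is at most $T$. If $\eta=0$, letting $\lambda\to0$ gives $T=0$ by dominated convergence, and $r=0$ attains this value.

Let $\eta>0$. Denote by $v(a,b)$ the supremum of $\int xr\,d\nu$ subject to $\int r\,d\nu=a$ and $\int\phi(r)\,d\nu\le b$. This function is concave and nondecreasing in $b$. It is finite near $(0,\eta)$, because the constant $r=a$ is feasible there. It therefore has a supergradient $(c,t)$ at $(0,\eta)$, with $t\ge0$. For every $r:\Rb\to[-1,1]$ we obtain
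\[
v(0,\eta)\ge t\eta+\int\big((x-c)r-t\phi(r)\big)\,d\nu .
\]
If $t>0$, take $r=\tanh((x-c)/t)$. The right side is then the fraction in (\ref{eq:T}) at $\lambda=1/t$. If $t=0$, take $r=\mathrm{sign}(x-c)$ and use (\ref{eq:split}). In both cases $v(0,\eta)\ge T(\nu,\eta)$.
\end{proof}

\section{Conclusion}
We have found the smallest generalization bound that is a pairwise function of the ICIMI and the law of the loss difference, and the exact trade-off for bounded losses. The slow rate of the original bound in the problems studied here came from the decoupling step. With sharp decoupling, the bound is exact for the Gaussian mean, and its loss-difference form is asymptotically exact for smooth strongly convex empirical risk minimization. The latter result assumes a smooth data density, and we have not determined the leading constant for discrete data.

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:sicimi}]
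Let $I=I(W;R_i|Z_i^\pm)$ and $S=I(W;R_i|Z_i^+)$. As in the proof of Theorem~\ref{thm:bounded}, $I=I(R_i;Z_i^\pm|W)$ and $S=I(R_i;Z_i^+|W)$. We first show
\begin{equation}\label{eq:combine}
I\le2S-S^2/\ln2,
\end{equation}
which has the form of the information-combining bound of \cite{land}.

Condition on $W=w$. Put $M=(P_{Z_i|w}+\xi)/2$, $r=dP_{Z_i|w}/dM-1$ and $\mu_k=\int r^k\,dM$, so that $\mu_1=0$. Given $R_i$, the points $Z_i^+$ and $Z_i^-$ are independent with laws $(1+R_ir)M$ and $(1-R_ir)M$. Each carries information $S_w=\int\phi(r)\,dM$ about $R_i$. Together they carry $2S_w-I_w(Z_i^+;Z_i^-)$.

Their joint density with respect to $M\otimes M$ is $1-r(z)r(z')$. Expanding $(1-x)\ln(1-x)$ gives
\[
I_w(Z_i^+;Z_i^-)=\sum_{k\ge2}\frac{\mu_k^2}{k(k-1)}\ge\frac{S_w^2}{\ln2}.
\]
Here we dropped the odd $k$ and used Cauchy--Schwarz with (\ref{eq:phi}) and $\phi(1)=\ln2$. Averaging over $w$ proves (\ref{eq:combine}).

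Let $\omega(x)=x^2-x^4/(4\ln2)$, so that $I\le\omega(\sqrt{2S})$. Since $\hat\Phi^{-1}\le1$, it remains to show $\hat\Phi\ge\omega$ on $[0,1]$. We compare derivatives.

By (\ref{eq:Phi2}), $\Phi''(\sqrt{3/4})=8/7-\ln7<0$, so $x_0^2<3/4$. For $u=x^2\le3/4$,
\[
\mathrm{artanh}\,u-u\le\frac{u^3}{3(1-u^2)}\le\frac{u^2}{1+u},
\]
and hence $\Phi''(x)\ge2-4u\ge\omega''(x)$. This gives $\hat\Phi'\ge\omega'$ on $[0,x_0]$. On $[x_0,1]$, convexity shows that the constant slope of $\hat\Phi$ is at least $2(\ln2-\Phi(1/2))>0.92$. On the other hand, $\max_{[0,1]}\omega'=\frac43\sqrt{\frac23\ln2}<0.91$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:info}]
We bound the information along the path $W_\theta$ by integrating by parts in the other samples. This way of representing a score is borrowed from Malliavin calculus; see, for example, \cite{gobet}.

Let $\pi:\Rb^d\to\Rb^k$ be either the identity, or $h$ when $\delta\ne0$. In both cases $M=\nabla\pi(0)$ has rank $k$. Put
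\[
X_\theta=\pi(W_\theta),\qquad a=MH^{-1}\delta,\qquad s^*(y)=-MH^{-1}g(y),\qquad V=\Eb[s^*s^{*\top}]\succ0 .
\]
Both asymptotic claims say that $\limsup nI_{z^\pm}(\pi(W);R)\le a^\top V^{-1}a/8$. We assume $\gamma\le\sqrt n$. This holds eventually for a fixed pair, and when it fails the first claim follows from $I_{z^\pm}(W;R)\le\ln2$. Constants below do not depend on $n$ or $\theta$. When $\pi$ is the identity, they do not depend on $z^\pm$ either.

\emph{Step 1: vector fields.} For a compactly supported $C^1$ vector field $\tau$ on $\Zc$, the function $-\mathrm{div}(p\tau)/p$ is bounded and has mean zero. These functions are dense in the mean-zero subspace of $L^2(\xi)$. Indeed, a function orthogonal to all of them has zero weak gradient, and so is constant by (A1).

Choose $\tau_1,\ldots,\tau_k$ so that the vector $s$ with entries $s_l=-\mathrm{div}(p\tau_l)/p$ is close to $s^*$ in $L^2(\xi)$. Then $A=\Eb[s^*s^\top]$ is invertible. Define
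\[
D_l=\sum_j\tau_l(Y_j)\cdot\nabla_{Y_j},\qquad S=\sum_js(Y_j).
\]
Integration by parts in each $Y_j$ gives
\begin{equation}\label{eq:ibp}
\Eb[D_lG]=\Eb[GS_l]
\end{equation}
for every bounded $C^1$ function $G$ such that each $\tau_l(Y_j)\cdot\nabla_{Y_j}G$ is bounded.

Let $b(w,y)$ be the matrix with columns $(\tau_l(y)\cdot\nabla_y)\nabla_w\ell(w,y)$. For $|w|\le1$ it is bounded with bounded derivatives, since it has compact support in $y$. Integration by parts gives $\Eb\,b(0,Y)=\Eb[gs^\top]$. Differentiating the stationarity condition shows that the matrix with columns $D_lX_\theta$ is
\[
A_\theta=-\nabla\pi(W_\theta)H_\theta^{-1}\,\frac1n\sum_jb(W_\theta,Y_j).
\]
For fixed $z^\pm$, it converges in probability to $-MH^{-1}\Eb[gs^\top]=A$.

\emph{Step 2: localization.} Let
\[
\zeta(y)=\big(g(y),\nabla_w^2\ell(0,y),b(0,y)\big),\qquad\bar\zeta=\frac1n\sum_j\big(\zeta(Y_j)-\Eb\zeta\big).
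\]
The vector $\zeta(Y)$ has finite variance. Take $\epsilon\le\min(1,\alpha/4)$ and $n\ge\epsilon^{-2}$. On the set $\{|\bar\zeta|<3\epsilon\}$, (\ref{eq:path}) gives $|W_\theta|\le4\epsilon/\alpha\le1$. By (A2) and the bounds on $b$, we then have $|H_\theta-H|+|A_\theta-A|\le C\epsilon$, with $C$ independent of $\epsilon$. Fix $\epsilon$ so small that $A_\theta^{-1}$ is bounded on this set, and define there
\[
u=A_\theta^{-1}\partial_\theta X_\theta=\frac1nA_\theta^{-1}\nabla\pi(W_\theta)H_\theta^{-1}\nabla h(W_\theta).
\]

On the same set, $D_l\bar\zeta$ and $D_lW_\theta$ are bounded, since they are averages of bounded terms, up to the factor $-H_\theta^{-1}$. By the chain rule, so are $D_lH_\theta$ and $D_lA_\theta$. This uses the bound on $\nabla_w^3\ell$ and the fact that every derivative in $y$ is evaluated on the compact support of some $\tau_l$. The same holds for the individual summands of $D_l$. Since $|\nabla h(W_\theta)|\le\gamma+\beta$ and $\|\nabla^2h\|\le\beta$, we obtain
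\begin{equation}\label{eq:u}
|u|+\sum_l|D_lu|\le C(1+\gamma)/n .
\end{equation}
Let $\chi\in[0,1]$ be a fixed smooth function of $\bar\zeta$, equal to $1$ for $|\bar\zeta|\le\epsilon$ and to $0$ for $|\bar\zeta|\ge2\epsilon$. It does not depend on $\theta$ or $z^\pm$. Each $D_l\chi$ is bounded, and $\Eb[1-\chi^2]\le\Pb(|\bar\zeta|>\epsilon)=o(1/n)$.

\emph{Step 3: the score.} Let $f$ be a bounded $C^1$ function on $\Rb^k$ with bounded gradient. On the support of $\chi$ we have $\partial_\theta f(X_\theta)=\sum_lu_lD_l[f(X_\theta)]$. Applying (\ref{eq:ibp}) to $G=\chi^2u_lf(X_\theta)$ gives
\begin{equation}\label{eq:score}
\frac d{d\theta}\Eb[\chi^2f(X_\theta)]=\Eb[\chi f(X_\theta)\Xi_\theta],\qquad
\Xi_\theta=\chi\,u^\top S-\sum_l\big(\chi D_lu_l+2u_lD_l\chi\big).
\end{equation}
By (\ref{eq:u}), $\Eb\,\Xi_\theta^2\le C(1+\gamma)^2/n$. For fixed $z^\pm$, the vector $n\chi u$ is bounded and converges in probability to $A^{-1}a$. Also $|S|^2/n$ is uniformly integrable, and the last sum in (\ref{eq:score}) is $O(1/n)$. Therefore
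\begin{equation}\label{eq:limit}
n\int_0^1\Eb\,\Xi_\theta^2\,d\theta\ \longrightarrow\ (A^{-1}a)^\top\Eb[ss^\top]A^{-1}a .
\end{equation}

\emph{Step 4: the information.} After integration in $\theta$, (\ref{eq:score}) is an equality between finite signed measures on $\Rb^k$. It therefore extends to bounded Borel $f$. For a finite Borel partition $\{E_j\}$, put $p_j(\theta)=\Eb[\chi^2\one\{X_\theta\in E_j\}]$. Each $p_j$ is absolutely continuous, and Cauchy--Schwarz gives
\[
p_j'(\theta)^2\le p_j(\theta)\,\Eb\big[\Xi_\theta^2\one\{X_\theta\in E_j\}\big]
\]
almost everywhere. Integrate the derivative of $\sqrt{p_j+\epsilon'}$ and let $\epsilon'\to0$ to get
\[
\sum_j\Big(\sqrt{p_j(1)}-\sqrt{p_j(0)}\Big)^2\le\frac14\int_0^1\Eb\,\Xi_\theta^2\,d\theta .
\]

Write $P_j(\theta)=\Pb(X_\theta\in E_j)=p_j(\theta)+e_j(\theta)$, where $e_j\ge0$ and $\sum_je_j(\theta)=\Eb[1-\chi^2]$. The triangle inequality in $\Rb^2$ gives
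\[
\Big(\sqrt{P_j(1)}-\sqrt{P_j(0)}\Big)^2\le\Big(\sqrt{p_j(1)}-\sqrt{p_j(0)}\Big)^2+e_j(1)+e_j(0).
\]
Comparing derivatives shows $\phi(r)\le1-\sqrt{1-r^2}$. Hence the information between $R$ and the cell containing $\pi(W)$ is at most $\frac12\sum_j(\sqrt{P_j(1)}-\sqrt{P_j(0)})^2$. Taking the supremum over partitions yields
\[
I_{z^\pm}(\pi(W);R)\le\frac18\int_0^1\Eb\,\Xi_\theta^2\,d\theta+\Eb[1-\chi^2].
\]
With $\pi$ the identity and one fixed choice of the $\tau_l$, this proves the first claim. For the other two, use (\ref{eq:limit}) and then let $s\to s^*$ in $L^2(\xi)$. The right side of (\ref{eq:limit}) tends to $a^\top V^{-1}a$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:median}]
Fix $i$, and let $V_-<V_+$ be the two middle order statistics of the other $2k$ samples. Let $b$ be the $\mathrm{Beta}(k,k)$ density. Then $V_-$ and $V_+$ have densities $2(1-u)b(u)$ and $2ub(u)$. The variable $V=V_{R_i}$ has density $b$, variance $1/(4n)$, and fourth central moment $O(n^{-2})$.

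Given $Z_i=z$, the output $W$ has density $2ub(u)$ on $u<z$ and $2(1-u)b(u)$ on $u>z$. It also has an atom at $z$, of mass
\[
a(z)=\binom{2k}kz^k(1-z)^k\le k^{-1/2}e^{-k(2z-1)^2}.
\]
Any distribution $Q$ has only countably many atoms, so $D(P_{W|Z_i=z}\|Q)=\infty$ for almost every $z$. This proves $B_{\rm IMI}=B_{\rm ref}=\infty$.

Condition on a pair with $z^-<z^+$; the other order is symmetric. Let $[x]$ be the projection of $x$ onto $[z^-,z^+]$. Then
\[
\Delta_i=2[W]-z^+-z^-=2[V]-z^+-z^- .
\]
Hence $\Eb[R_i\Delta_i|z^\pm]=\Eb\big([V_+]-[V_-]\big)=\int_{z^-}^{z^+}a(u)\,du$. Averaging over the pair gives
\[
\gen=\int_0^12u(1-u)a(u)\,du=\frac{n+1}{2n(n+2)} .
\]

The posterior mean of $R_i$ given $W=u$ is $2u-1$ on $(z^-,z^+)$, is $\pm1$ at $z^\pm$, and is $0$ elsewhere. Thus $I_{z^\pm}(W;R_i)=\eta_1+\eta_2$, where
\[
\eta_1=\int_{z^-}^{z^+}\phi(2u-1)b(u)\,du,\qquad\eta_2=\frac{\ln2}2\big(a(z^+)+a(z^-)\big).
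\]
Since $\phi(r)\le r^2/2+r^4$, averaging over the pair gives
\[
\Eb\eta_1=\Eb\big[2V(1-V)\phi(2V-1)\big]\le\frac1{4n}+O(n^{-2}).
\]
The bound on $a$ gives $\Eb\sqrt{\eta_2}=O(n^{-3/4})$.

Let $V'$ be an independent copy of $V$. The conditional variance of $\Delta_i$ is $v=2\Eb\big[([V]-[V'])^2\,\big|\,z^\pm\big]\le1/n$. The two projections agree if both points of the pair lie below $V$ and $V'$, or both lie above. Given $V$ and $V'$, they therefore differ with probability at most
\[
1-\min(V,V')^2-\big(1-\max(V,V')\big)^2\le\tfrac12+|V-V'| .
\]
It follows that $\Eb v\le\frac1{2n}+O(n^{-3/2})$. By (\ref{eq:split}) and Cauchy--Schwarz,
\[
\gen\le B\le\sqrt{2\,\Eb\eta_1\,\Eb v}+\sqrt{2/n}\;\Eb\sqrt{\eta_2}\le\frac1{2n}+O(n^{-5/4}).
\]
Finally, for $z^-<1/2<z^+$ we have $n\eta_1\to1/2$ and $\Eb[\Delta_i|z^\pm]\to1-z^+-z^-$. Inequality (\ref{eq:loose}) and Fatou's lemma give $B_{\rm ICIMI}=\Omega(1/\sqrt n)$.
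\end{proof}

\end{document}
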